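\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}
\newcommand\K{\mathcal K}
\DeclareMathOperator{\cost}{Cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{The optimal cost of entropy-like functions, up to a power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csirmaz's continuous model of multipartite secret sharing asks for the least
cost $\OPT(S)$ of an entropy-like function whose partial derivatives drop by at
least one across a surface $S\subset\R^n$. The known lower bound is $R(S)$, the
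largest ratio of two coordinates of a normal of $S$.

We replace it by a stronger bound $G(S)$, defined through families of
hyperplanes that follow $S$ at all scales. The new bound is tight up to a power
for every surface in every dimension:
$R(S)\le G(S)\le\OPT(S)\le G(S)^C$, where $C$ depends only on $n$. It also gives
an explicit lower bound which is exponential in the total deviation of $S$ from
flatness.

As a consequence, $\OPT(S)$ is unbounded on smooth surfaces with $R(S)$
arbitrarily close to $1$. For convex and concave surfaces $\OPT(S)$ is at most a
fixed power of $R(S)$, but it can exceed $R(S)$ when $n\ge3$. A modulus of
continuity of the normal guarantees the existence of a feasible function exactly
when it satisfies Dini's condition.
\end{abstract}

\section{Introduction}

Submodular functions of real variables with diminishing returns are widely used
in optimization and machine learning \cite{bach,bian}. They also model secret
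sharing among many participants who fall into a few classes. The joint entropy of
a set of shares, after symmetrization, depends only on the number of shares taken
from each class. Treating these numbers as real variables led Csirmaz \cite{Cs}
to \emph{entropy-like} functions. The access structure becomes a surface $S$,
perfect secrecy forces the partial derivatives to drop by at least one across
$S$, and the share size becomes the largest partial derivative at the origin. The
infimum of this cost is denoted by $\OPT(S)$.

The main theorem of \cite{Cs} states that $\OPT(S)\ge R(S)$, where $R(S)$ is the
largest ratio of two coordinates of a normal vector. Equality is proved there for
hyperplanes, and for strictly convex and strictly concave plane curves. The
planar problem, with a local lower bound, is also treated by Csirmaz,
Mat\'u\v s and Padr\'o \cite[Section~6]{CMP}. To our knowledge, no stronger lower
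bound and no general upper bound have appeared. The first five problems of
\cite{Cs} ask whether a feasible function always exists, whether its cost can be
finite, whether $\OPT(S)>R(S)$ ever happens, whether it always happens when $S$
is neither convex nor concave, and what the optimum is for convex and concave
surfaces in higher dimensions.

The quantity $R(S)$ looks at one tangent hyperplane at a time. After the
preliminaries of Section~\ref{sec:def}, Section~\ref{sec:lower} introduces a
quantity $G(S)$ which measures how hard it is to fit all tangent hyperplanes into
one consistent family. Our main result, Theorem~\ref{thm:main}, is
$$
  R(S)\le G(S)\le\OPT(S)\le G(S)^{C},
$$
with $C$ depending only on the dimension. Thus $\log\OPT(S)$ is determined within
a constant factor for every $S$. Theorem~\ref{thm:beta} bounds $G(S)$ from below
explicitly, and shows that the effects of bends at different scales multiply. The
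upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:cases} applies
these results to special surfaces. It settles the first four problems above, and
answers the fifth up to a power. Section~\ref{sec:end} lists what remains open.

Several tools are borrowed. From \cite{Cs} we adapt a four-point argument, a
truncation and a compactness argument. The flatness numbers in
Theorem~\ref{thm:beta} are versions of the $\beta$-numbers of Jones \cite{jones}
and of David and Semmes \cite{DS}. Patching affine functions by a partition of
unity is Whitney's method \cite{stein}. Doing so for a coherent family of planes,
down to a stopping scale, follows ideas from \cite{DS,DT}.

\section{Entropy-like and affine functions}\label{sec:def}

Throughout, $n\ge2$. The letters $C$ and $c$ denote positive constants which
depend only on $n$ and may change from line to line. Vectors are compared
coordinatewise, $e_i$ is the $i$-th unit vector, and $\one=(1,\dots,1)$.
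Distances, diameters and Lipschitz constants refer to the maximum norm
$\|\cdot\|$. The closed cube with center $x$ and radius $r$ is $Q(x,r)$. Partial
derivatives are written as $f_i,f_{ij}$ or as $\partial_if,\partial_{ij}f$.

\begin{definition}
A function $f$ has \emph{diminishing returns} if $f(x+te_i)-f(x)$ is
non-increasing in $x$ for all $i$ and all $t>0$. An \emph{entropy-like} (EL)
function is a non-decreasing function on $\R^n_{\ge0}$ with diminishing returns
and $f(0)=0$. A \emph{DR function} is a locally Lipschitz function on all of
$\R^n$ with diminishing returns.
\end{definition}

This agrees with the definition of EL functions in \cite{Cs}, see Claim~2 there.
Functions of both kinds are concave in each variable, and are locally Lipschitz
in the interior of their domain. There the left and right partial derivatives
$f_i^-\ge f_i^+$ exist and are non-increasing functions of $x$. Being monotone
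limits of difference quotients, $f_i^-$ is upper and $f_i^+$ is lower
semicontinuous. The \emph{jumps} of $f$ are
$$
   J_if(x)=f_i^-(x)-f_i^+(x).
$$
By mollification, a locally Lipschitz function on $\R^n$ is DR if and only if
$f_{ij}\le0$ in the sense of distributions for all $i,j$, including $i=j$. All
inequalities for second derivatives are meant in this sense.

For a non-empty compact set $Y$ let $[Y]=[a,b]$ be the smallest box
$\{y:a\le y\le b\}$ containing $Y$.

\begin{definition}
$\K(Y)$ is the set of affine functions $L$ on $\R^n$ with $\nabla L\ge0$ and
$L(a)\le0\le L(b)$, where $[Y]=[a,b]$.
\end{definition}

This is a convex cone. It consists of the non-decreasing affine functions which
have a zero in $[Y]$, so it grows with $Y$. The coordinates of $\nabla L$ are the
\emph{slopes} of $L$, and $m(L)$ denotes their sum. For $L\in\K(Y)$ we have
\begin{equation}\label{eq:size}
   |L(y)|\le m(L)\diam Y \qquad (y\in[Y]).
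\end{equation}

\section{Bounds for the optimization problem}\label{sec:lower}

An \emph{s-surface} is a compact hypersurface $S\subset\R^n_{\ge0}\setminus\{0\}$
which cuts off a downward closed part of the orthant and whose normals have
positive coordinates. We only assume that $S$ is $C^1$. The set of points of $S$
with all coordinates positive is $S^\circ$.

\begin{definition}[\cite{Cs}]
An EL function $f$ is \emph{feasible} for $S$ if $J_if\ge1$ on $S^\circ$ for all
$i$. Its cost is $\cost(f)=\max_if_i^+(0)$. The infimum of the costs of feasible
functions is $\OPT(S)$.
\end{definition}

The infimum of the empty set is $+\infty$. Scale the normal $\nu(x)$ at $x\in S$
so that its smallest coordinate is $1$, and put
$$
  \Lambda_x(y)=\nu(x)\cdot(y-x),\qquad R(S)=\sup_{x\in S^\circ}\|\nu(x)\|.
$$

\begin{definition}\label{def:tracker}
A \emph{tracker} of $S$ assigns an affine function $L_Y$ to every finite
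non-empty $Y\subset S^\circ$ so that
\begin{itemize}
\item[(a)] $L_{\{x\}}=\Lambda_x$;
\item[(b)] $L_Y-L_Z\in\K(Y)$ whenever $\emptyset\ne Z\subseteq Y$.
\end{itemize}
Its \emph{norm} is the supremum of all slopes of all $L_Y$. The infimum of the
norms of the trackers of $S$ is $G(S)$.
\end{definition}

Each $L_Y$ belongs to $\K(Y)$, so it is a weighted hyperplane passing through
$[Y]$. Condition (b) says that when $Y$ grows, this hyperplane can be moved only
by adding another such weighted hyperplane to it. Every move thus increases the
slopes. If $S$ is linear, no move is needed and $G(S)=R(S)$.

\begin{theorem}\label{thm:main}
There is a constant $C=C(n)$ such that every s-surface $S\subset\R^n$ satisfies
$$
    R(S)\le G(S)\le\OPT(S)\le G(S)^C .
$$
\end{theorem}

\begin{proof}[Proof of the first two inequalities]
The first one follows from (a). For the second, let $f$ be feasible. We begin by
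showing that
\begin{equation}\label{eq:jump}
    J_if(x)\ge\nu_i(x)\qquad(x\in S^\circ),
\end{equation}
using a variant of the argument in \cite{Cs}. Choose $j$ with $\nu_j(x)=1$; we
may assume $i\ne j$. For small $t>0$ there is a point
$y=x-te_i+he_j\in S^\circ$, and $h/t\to\nu_i(x)$ as $t\to0$. Put $u=x-te_i$ and
$v=x+he_j$. Concavity in each variable and $J_jf(y)\ge1$ give
\begin{align*}
  t\big(f_i^-(u)-f_i^+(v)\big)&\ge f(x)-f(u)+f(y)-f(v)\\
      &\ge h\big(1+f_j^+(y)-f_j^+(x)\big).
\end{align*}
Divide by $t$ and let $t\to0$. Semicontinuity yields \eqref{eq:jump}.

For a point $p$ with positive coordinates put
$$
   T_p^\pm(y)=f(p)+\sum\nolimits_if_i^\pm(p)(y_i-p_i).
$$
If $p\le q$, then changing one coordinate at a time shows that
$f(q)\le T_p^\pm(q)$ and $f(p)\le T_q^\pm(p)$. Hence both $T_p^--T_q^-$ and
$T_p^+-T_q^+$ belong to $\K(\{p,q\})$. For $[Y]=[a,b]$ define
$L_Y=T_a^--T_b^+$. If $Z\subseteq Y$ and $[Z]=[a',b']$, then
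$$
   L_Y-L_Z=(T_a^--T_{a'}^-)+(T_{b'}^+-T_b^+)\in\K(Y),
$$
which is (b). By \eqref{eq:jump}, $L_{\{x\}}-\Lambda_x\in\K(\{x\})$, so (b)
remains true when each $L_{\{x\}}$ is replaced by $\Lambda_x$. We obtain a
tracker. Its norm is at most $\cost(f)$, since
$f_i^-(a)-f_i^+(b)\le f_i^+(0)$.
\end{proof}

The last inequality is proved in the next section. First we derive a lower bound
which does not refer to trackers.

\begin{theorem}\label{thm:beta}
Let $\mu$ be a probability distribution on a finite set $X\subset S^\circ$. Let
$\mathcal P_0,\dots,\mathcal P_K$ be successively finer partitions of $X$.
Suppose the cells of $\mathcal P_k$ have diameter at most $d_k>0$, where
$d_{k+1}\le d_k/2$. Put
$$
    \beta(Y)=\inf_P\sum_{x\in Y}\mu(x)\dist(x,P),
$$
where $P$ runs over all hyperplanes. Then
$$
   \OPT(S)\ge G(S)\ge
   \exp\Big(\frac12\sum_{k=0}^K\sum_{Y\in\mathcal P_k}\frac{\beta(Y)}{d_k}\Big).
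$$
\end{theorem}

\begin{proof}
Take a tracker of finite norm $\Gamma$, and let $P_Y$ be the zero set of $L_Y$.
Fix $x\in X$. Let $Y_k$ be its cell in $\mathcal P_k$, let $Y_{K+1}=\{x\}$, and
put $m_k=m(L_{Y_k})$. Then $n\Gamma\ge m_0\ge\dots\ge m_{K+1}\ge n$. As
$L_{\{x\}}(x)=0$, applying \eqref{eq:size} to the differences
$L_{Y_j}-L_{Y_{j+1}}$ gives
\begin{align*}
  \dist(x,P_{Y_k})=\frac{|L_{Y_k}(x)|}{m_k}
    &\le\sum_{j=k}^Kd_j\frac{m_j-m_{j+1}}{m_j}\\
    &\le\sum_{j=k}^Kd_j\log\frac{m_j}{m_{j+1}}.
\end{align*}
Since $\sum_{k\le j}d_j/d_k\le2$, it follows that
$$
   \sum_{k=0}^K\frac{\dist(x,P_{Y_k})}{d_k}
    \le2\log\frac{m_0}{m_{K+1}}\le2\log\Gamma .
$$
Average this inequality over $x$ with respect to $\mu$.
\end{proof}

\section{The matching construction}\label{sec:upper}

To turn a tracker into a feasible function we work with finitely many points at a
time. Let $Y\subset\R^n$ be finite and non-empty, and let $\tau$ be a vector with
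positive coordinates. Suppose that affine functions $L_Z$ are given for all
non-empty $Z\subseteq Y$, that they satisfy Definition~\ref{def:tracker}(b), and
that $L_{\{x\}}(y)=\tau\cdot(y-x)$. Put
$$
    \Pi(Z)=\prod\nolimits_i\,(\partial_iL_Z)/\tau_i .
$$

\begin{theorem}\label{thm:finite}
There is an $N=N(n)$ such that for all such data some DR function $f$ satisfies
$J_if\ge\tau_i$ on $Y$ and $0\le f_i^\pm\le\Pi(Y)^N\partial_iL_Y$ on $\R^n$, for
all $i$.
\end{theorem}

The proof is by induction on $|Y|$. Those $L_Z$ whose slopes are close to the
slopes of $L_Y$ are patched into one smooth function $\phi$, and we build a DR
function $g$ with strongly negative second derivatives near $\{\phi=0\}$. On the
remaining small pieces $\Pi$ has dropped, so the induction hypothesis gives
cheaper functions for them. These are cut off at places where a multiple of $g$
absorbs the error.

The statement is invariant under rescaling the coordinates separately, so we
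assume $\nabla L_Y=\one$. For a box $B$ meeting $Y$ write $L_B=L_{B\cap Y}$. Then
$\tau\le\nabla L_B\le\one$ and $L_B\in\K(B)$. Moreover $L_B-L_{B'}\in\K(B)$ for
every box $B'\subseteq B$ meeting $Y$.

Fix $\kappa>0$ such that distinct points of $Y$ are more than $20\kappa$ apart,
and let $\eps>0$. A cube $Q$ is \emph{heavy} if it meets $Y$, has radius at least
$\kappa$, and $m(L_Q)\ge n-\eps$. Put $v(Q)=m(L_Q)-n+2\eps$ for heavy cubes, and
$v(Q)=0$ for the others. The function $v$ is monotone under inclusion and takes
finitely many values. It lies in $[\eps,2\eps]$ on heavy cubes, and equals
$2\eps$ on heavy cubes containing $Y$. For $0<s<2\eps$ let
$$
    \rho_s(y)=\inf\{r:v(Q(y,r))>s\}.
$$
These are finitely many $1$-Lipschitz functions, all at least $\kappa$. For
$s<\eps$ they coincide with $\rho(y)$, the infimum of the radii of heavy cubes
centered at $y$. Note that
\begin{equation}\label{eq:levels}
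  v(Q(y,r))<s<v(Q(y,r'))\ \Rightarrow\ r\le\rho_s(y)\le r'.
\end{equation}

We use the standard partition of unity for a slowly varying scale
\cite[Section~1.4]{hormander}. If $d>0$ is $\ell$-Lipschitz on $\R^n$ with
$\ell\ge1$, then there are points $y_k$ and a smooth, locally finite partition of
unity $\psi_k$ such that $\psi_k$ is supported in $Q(y_k,d(y_k)/(2\ell))$, and
$$
  \sum\nolimits_k|\partial_i\psi_k|\le C'/d,\qquad
  \sum\nolimits_k|\partial_{ij}\psi_k|\le C'/d^2 .
$$
Here $C'$ depends only on $n$ and $\ell$. On the support of $\psi_k$ the ratio
$d/d(y_k)$ lies in $[1/2,3/2]$. Taking $d=\rho_s$, a small multiple of
$\sum_k\rho_s(y_k)\psi_k$ is a smooth function $\lambda_s$ with
\begin{equation}\label{eq:lambda}
  \delta\rho_s\le\lambda_s\le\rho_s,\quad|\partial_i\lambda_s|\le\frac14,\quad
  |\partial_{ij}\lambda_s|\le\frac1{4\lambda_s}.
\end{equation}
The constant $\delta=\delta(n)\in(0,1)$ is fixed from now on. We use the same
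$\lambda_s$ for equal functions $\rho_s$, so the integrals over $s$ below are
finite sums.

\begin{lemma}\label{lem:sheet}
There is an $\eps_0=\eps_0(n)\in(0,1)$ with the following property. For
$0<\eps\le\eps_0$ there are a smooth function $\phi$ and a $C^1$ function $g$ on
$\R^n$ such that, with
$$
   w(y)=\int_{\{s\,:\,|\phi(y)|<\delta\rho_s(y)\}}\frac{ds}{\rho_s(y)},
$$
we have
\begin{itemize}
\item[\upshape(a)] $|\phi_i-1|\le C\eps\le1/4$ and $|\phi_{ij}|\le Cw$;
\item[\upshape(b)] $|\phi|\le C\rho$, and $\phi(x)=0$ if $x\in Y$ and
$Q(x,\kappa)$ is heavy;
\item[\upshape(c)] $|g_i|\le C\eps$ and $g_{ij}\le-w$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking the infimum over all heavy cubes $Q=Q(x,r)$, put
\begin{equation}\label{eq:d}
   d(y)=\inf_Q\Big(r+\|y-x\|+\frac2\delta|L_Q(y)|\Big).
\end{equation}
This function is $\ell$-Lipschitz with $\ell=1+2n/\delta$. It satisfies
$d\ge\rho$, and the cubes centered at $y$ show that $d\le\ell\rho$. Take the
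partition of unity for $d$. The cubes $Q_k=Q(y_k,4d(y_k))$ are heavy, and we set
$$
    \phi=\sum\nolimits_k\psi_kL_{Q_k}.
$$

Fix $y$, and write $d=d(y)$ and $Q^*=Q(y,9d)$. If $y$ is in the support of
$\psi_k$, then $Q(y,2d)\subseteq Q_k\subseteq Q^*$. All these cubes are heavy, so
$$
   m(L_{Q^*}-L_{Q_k})\le\Delta:=v(Q^*)-v(Q(y,2d))\le\eps .
$$
By \eqref{eq:size}, $|L_{Q^*}-L_{Q_k}|\le18d\Delta$ at $y$. Differentiate the
identity $\phi-L_{Q^*}=\sum_k\psi_k(L_{Q_k}-L_{Q^*})$ with $Q^*$ held fixed. At
the point $y$ we get
$$
  |\phi-L_{Q^*}|\le18d\eps,\quad|\phi_i-1|\le C\eps,\quad
  |\phi_{ij}|\le C\Delta/d .
$$
Choose a heavy cube $Q$ for which the expression in \eqref{eq:d} is below $2d$.
Then $Q\subseteq Q^*$ and $|L_Q(y)|<\delta d$. Another application of
\eqref{eq:size} gives
$$
    |\phi(y)|<(\delta+36\eps)d\le2\delta d,
$$
provided that $\eps_0\le\delta/36$. In particular $|\phi|\le C\rho$. By
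\eqref{eq:levels}, $2d\le\rho_s(y)\le9d$ holds for a set of $s$ of measure at
least $\Delta$. All these $s$ contribute to $w(y)$, so $w(y)\ge\Delta/(9d)$. This
proves (a).

If $x\in Y$ and $Q(x,\kappa)$ is heavy, then $d(x)=\kappa$. Every $Q_k$ with
$\psi_k(x)\ne0$ then meets $Y$ exactly in $\{x\}$, so $\phi(x)=0$. This completes
(b).

For (c) we use the Huber smoothing of the absolute value. For $\lambda>0$ let
$H(t,\lambda)=(t^2+\lambda^2)/(2\lambda)$ if $|t|<\lambda$, and
$H(t,\lambda)=|t|$ otherwise. Its gradient is locally Lipschitz, $|H_t|\le1$ and
$0\le H_\lambda\le1/2$. Put
$$
    g=-16\int_0^{2\eps}H(\phi,\lambda_s)\,ds .
$$
Clearly $|g_i|\le C\eps$. Fix $s$ and write $\lambda=\lambda_s$. The set
$\{|\phi|=\lambda\}$ has measure zero, as $\phi\pm\lambda$ have positive partial
derivatives. Where $|\phi|>\lambda$ we have
$\partial_{ij}H(\phi,\lambda)=H_t\phi_{ij}$. Where $|\phi|<\lambda$ there is the
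additional term
$$
  \frac1\lambda\Big(\phi_i-\frac\phi\lambda\partial_i\lambda\Big)
  \Big(\phi_j-\frac\phi\lambda\partial_j\lambda\Big)
  +H_\lambda\,\partial_{ij}\lambda .
$$
By (a) and \eqref{eq:lambda} this term is at least
$1/(4\lambda)-1/(8\lambda)\ge1/(8\rho_s)$, and it is present whenever
$|\phi|<\delta\rho_s$. Hence $g_{ij}\le32\eps|\phi_{ij}|-2w$, which is at most
$-w$ if $\eps_0$ is small enough.
\end{proof}

For the next lemma take $\eps=\eps_0$, and put $D=5n/\delta$. For $x\in Y$ let
$r_x=\rho(x)$, and let $\theta(x,\sigma)$ be the smallest slope of
$L_{Q(x,\sigma)}$. It is non-decreasing in $\sigma$ and lies between
$\min_i\tau_i$ and $1$. So there is a largest $\sigma=\sigma_x$ of the form
$2^k$, $k\in\mathbb Z$, such that $8nD\sigma\le\theta(x,\sigma)r_x$. Write
$$
  q_x=Q(x,\sigma_x),\quad\theta_x=\theta(x,\sigma_x),\quad\eta_x=\sigma_x/r_x .
$$
The choice of $\sigma_x$ gives
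\begin{equation}\label{eq:eta}
    \frac{\theta_x}{16nD}<\eta_x\le\frac{\theta_x}{8nD}.
\end{equation}
Thus $q_x$ is very small compared to $r_x$ only if some slope has dropped in
proportion. Let $w_x(y)$ be the integral defining $w(y)$, restricted to those $s$
for which
\begin{equation}\label{eq:wx}
   \sigma_x\le\rho_s(y)\le C_1r_x\quad\text{and}\quad\|y-x\|\le C_1r_x .
\end{equation}
The constant $C_1=C_1(n)$ is chosen in the following proof.

\begin{lemma}\label{lem:local}
Let $x\in Y$, and let $f$ be a DR function with $0\le f_i^\pm\le M$ for all $i$.
There is a compactly supported Lipschitz function $h$, with one-sided partial
derivatives everywhere, such that $J_ih\ge0$ on $\R^n$, $J_ih\ge J_if$ on $q_x$,
and
$$
     h_{ij}\le CM\eta_x^{-3n-3}\,w_x .
$$
\end{lemma}

\begin{proof}
We omit the index $x$ from $r,\sigma,\theta,\eta$ and $q$. We may assume
$\phi(x)\ge0$. Indeed, all hypotheses are preserved if $Y$, $L(y)$, $\phi(y)$ and
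$f(y)$ are replaced by $-Y$, $-L(-y)$, $-\phi(-y)$ and $f(-y)+M\one\cdot y$, and
the reflection $y\mapsto-y$ preserves jumps and second derivatives.

Put $b=x+2\sigma\one$, and
$$
   F=f(b)-f,\qquad P(y)=\prod\nolimits_i\big((b_i-y_i)_+/\sigma\big)^3 .
$$
The function $P$ is $C^2$, vanishes unless $y\le b$, and is at least $1$ on $q$.
On $\{y\le b\}$ both $P$ and $F$ are non-negative. Both are non-increasing and
have non-negative second derivatives. The product rule therefore gives
$(PF)_{ij}\ge0$ on $\R^n$. Fix a smooth $\chi:\R\to[0,1]$ which is $0$ on
$(-\infty,-4n]$ and $1$ on $[-2n,\infty)$, and define
$$
     h=-\chi(\phi/\sigma)\,PF .
$$
Then $J_ih=\chi(\phi/\sigma)P\,J_if$. Since $\phi\ge-2n\sigma$ on $q$, the claims
about jumps hold.

The support of $h$ lies in $\Omega=\{y\le b:\phi(y)\ge-4n\sigma\}$. For
$y\in\Omega$, Lemma~\ref{lem:sheet} gives
$$
     \tfrac34\|b-y\|_1\le\phi(b)-\phi(y)\le Cr .
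$$
Choose $C_1\ge3$ so that $\Omega\subseteq Q(x,(C_1-2)r)$. On $\Omega$ we have
$PF\le CM\eta^{-3n}r$ and $|(PF)_i|\le CM\eta^{-3n}$. In $h_{ij}$ only the terms
containing a derivative of $\chi$ can be positive, and they are supported in
$$
     E=\{y\in\Omega:\phi(y)\le-2n\sigma\}.
$$
On $E$ we have $w\le2\eps\delta/|\phi|\le1/\sigma$, so $|\phi_{ij}|\le C/\sigma$.
The first and second derivatives of $\chi(\phi/\sigma)$ are thus bounded there by
$C/\sigma$ and $C/\sigma^2$. Consequently $h_{ij}$ is at most
$CM\eta^{-3n-2}/r$ times the indicator function of $E$. It remains to show that
$w_x\ge c\eta/r$ on $E$.

Fix $y\in E$, and let $Q'=Q(y,D\sigma)$ and $Q''=Q(y,C_1r)$. The cube $Q''$
contains $Q'$ and $Q(x,2r)$, so it is heavy and contains $q$. We claim that
\begin{equation}\label{eq:gap}
     v(Q'')-v(Q')\ge c\theta .
\end{equation}
If $Q'$ is not heavy, the difference is at least $\eps_0$. Suppose $Q'$ is heavy.
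Then $\rho(y)\le D\sigma$, so $\|x-y\|\ge r-D\sigma$. Let $a=y-D\sigma\one$ and
$p=x-\sigma\one$ be the lower corners of $Q'$ and $q$. As $y\le b$ and $D\ge3$,
we have $a\le p$. Hence $a$ is also the lower corner of the box
$B=[q\cup Q']\subseteq Q''$. Now $L_B-L_q\in\K(B)$, $L_q(p)\le0$ and
$\|p-a\|\ge r-2D\sigma$. Therefore
$$
    L_B(a)\le L_q(a)\le-\theta(r-2D\sigma).
$$
On the other hand, $L_{Q'}(a)\ge-2nD\sigma$ by \eqref{eq:size}. Using
\eqref{eq:eta}, and then \eqref{eq:size} for $L_B-L_{Q'}$, we obtain
\begin{align*}
   \theta r/2\le\theta r-4nD\sigma&\le L_{Q'}(a)-L_B(a)\\
      &\le2C_1r\,\big(v(Q'')-v(Q')\big).
\end{align*}
This proves \eqref{eq:gap}.

By \eqref{eq:levels}, $D\sigma\le\rho_s(y)\le C_1r$ holds for a set of $s$ of
measure at least $c\theta\ge c\eta$. For these $s$ we have
$|\phi(y)|\le4n\sigma<\delta\rho_s(y)$, and \eqref{eq:wx} holds. Hence
$w_x(y)\ge c\eta/r$.
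\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We use induction on $|Y|$ and distinguish two cases. The first includes $|Y|=1$.
None of the constants $C$ below depends on $N$.

Suppose first that $n-\|\tau\|_1\le\eps_0$, and take $\eps=n-\|\tau\|_1$. If
$\eps=0$, then $L_Y$ vanishes on $Y$ and $f=\min(L_Y,0)$ works. Otherwise apply
Lemma~\ref{lem:sheet}. Every cube $Q(x,\kappa)$ with $x\in Y$ is heavy, so $\phi$
vanishes on $Y$. The second derivatives of $\min(\phi,0)$ are at most
$|\phi_{ij}|$, because $\min(\cdot,0)$ is concave and $\phi_i\phi_j\ge0$. So
$\min(\phi,0)+Cg$ is a DR function for a suitable $C$. Its jumps on $Y$ are the
numbers $\phi_i$, and each of its partial derivatives stays in an interval of
length $1+C\eps$. Divide it by the least of these jumps and add a linear
function. The result has jumps at least $1\ge\tau_i$ on $Y$ and partial
derivatives in $[0,1+C\eps]$. Since $\Pi(Y)=1/\prod_i\tau_i\ge e^{\eps}$, any
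$N\ge C$ suffices.

Suppose now that $n-\|\tau\|_1>\eps_0$, and take $\eps=\eps_0$. A cube with
$m(L_Q)\ge n-\eps_0$ now contains two points of $Y$, so it is heavy. The cube
$q_x$ is not heavy, as $\sigma_x<\rho(x)$. Hence $m(L_{q_x})<n-\eps_0$. It
follows that $Y\cap q_x\ne Y$, and that
\begin{equation}\label{eq:drop}
  \pi_x:=\frac{\Pi(Y\cap q_x)}{\Pi(Y)}=\prod_i\partial_iL_{q_x}
     \le\min\{e^{-\eps_0},\theta_x\}.
\end{equation}
The induction hypothesis for $Y\cap q_x$ gives a DR function with partial
derivatives between $0$ and $M_x=\pi_x^N\Pi(Y)^N$. Let $h^x$ be obtained from it
by Lemma~\ref{lem:local}.

For each value $\sigma$ choose a maximal subset of $\{x\in Y:\sigma_x=\sigma\}$
with pairwise distances greater than $\sigma$. Let $X$ be the union of these
subsets. The cubes $q_x$ with $x\in X$ cover $Y$. We claim that
\begin{equation}\label{eq:overlap}
     \sum\nolimits_{x\in X}\eta_x^{n+1}w_x\le Cw .
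\end{equation}
Fix $y$, $s$ and $k\ge0$, and count the points $x\in X$ which satisfy
\eqref{eq:wx} and $2^{-k-1}<\eta_x\le2^{-k}$. The first condition in
\eqref{eq:wx} leaves at most $C(k+1)$ values of $\sigma_x$. For each of them the
second condition and the separation leave at most $C2^{kn}$ points. As
$\sum_k(k+1)2^{-k}$ converges, \eqref{eq:overlap} follows by integrating over
$s$.

By Lemma~\ref{lem:local} and \eqref{eq:overlap} we have
$\sum_{x\in X}h^x_{ij}\le Kw$ with $K=C\max_xM_x\eta_x^{-4n-4}$. From
\eqref{eq:eta} and \eqref{eq:drop} we get $\eta_x\ge c\pi_x$. So, for
$N\ge4n+4$,
$$
     K\le Ce^{-\eps_0(N-4n-4)}\,\Pi(Y)^N .
$$
The function $f=Kg+\sum_{x\in X}h^x$ is DR, and $J_if\ge\tau_i$ on $Y$. It equals
$Kg$ outside a compact set. Its partial derivatives are monotone along lines
parallel to $\one$, so $|f_i^\pm|\le CK$ everywhere. After adding a linear
function, $0\le f_i^\pm\le CK$. This is at most $\Pi(Y)^N$ if $N$ is large enough
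in terms of $n$.
\end{proof}

\begin{proof}[Proof of the last inequality of Theorem~\ref{thm:main}]
Take a tracker of finite norm $\Gamma$. Replace each $L_{\{x\}}$ by
$\one\cdot(y-x)$. As $\nu(x)\ge\one$, condition (b) of
Definition~\ref{def:tracker} is preserved. Choose finite sets
$Y_1\subset Y_2\subset\cdots$ whose union is dense in $S^\circ$, and apply
Theorem~\ref{thm:finite} to each of them with $\tau=\one$. Normalize the
resulting functions to vanish at $0$. Their partial derivatives lie in
$[0,\Gamma^{nN+1}]$, so a subsequence converges locally uniformly to a DR
function $f$. Its restriction to the orthant is EL, with cost at most
$\Gamma^{nN+1}$.

For a DR function, $J_if(x)\ge1$ is equivalent to
$$
    2f(x)-f(x-te_i)-f(x+te_i)\ge t\quad\text{for all }t>0 .
$$
This condition passes to limits both in $f$ and in $x$. Hence it holds on all of
$S^\circ$, and $f$ is feasible.
\end{proof}

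\section{Special cases}\label{sec:cases}

Call $S$ \emph{convex} if $\Lambda_x(y)\ge0$ for all $x,y\in S$, and
\emph{concave} if $\Lambda_x(y)\le0$ for all $x,y\in S$. For such surfaces the
normals alone determine the optimum up to a power.

\begin{theorem}\label{thm:convex}
If the s-surface $S\subset\R^n$ is convex or concave, then
$\OPT(S)\le R(S)^C$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to find a tracker of norm at most
$R(S)^{A+1}$, where $A=2000n^4$. We use the hypothesis only through
$\Lambda_x(y)\Lambda_y(x)\ge0$. This implies that $\Lambda_x-\Lambda_y$ has a
zero on the segment $xy$, and that some convex combination of $\nu(x)$ and
$\nu(y)$ is orthogonal to $y-x$.

Let $p(x)=(\log\nu_i(x))_{i\le n}$ and $W(Y)=\diam p(Y)$. Then
$W(Y)\le\log R(S)$. By recursion on $|Y|$ we define $L_Y$ satisfying
Definition~\ref{def:tracker} and
\begin{equation}\label{eq:slope}
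      \nabla L_Y\le e^{AW(Y)}\nu(x)\qquad(x\in Y).
\end{equation}
It will have the form $L_Y=e^{20n^2U(Y)}\bar L_Y$. If $W(Y)=0$, then all
$\Lambda_x$ with $x\in Y$ coincide. In this case $\bar L_Y$ is this function,
$U(Y)=0$, and the set $\mathcal A(Y)$ below is empty.

Let $W=W(Y)>0$. Put $Y_{z,t}=\{x\in Y:\|p(x)-z\|\le t\}$ and
$$
  \mathcal A(Y)=\{(z,t)\in\R^n\times(0,W/A]:Y_{z,t}\ne\emptyset\}.
$$
Call a non-empty $Z\subseteq Y$ \emph{small} if $W(Z)\le2W/A$. Small sets are
proper subsets of $Y$, and $Y_{z,t}$ is small for $(z,t)\in\mathcal A(Y)$. Use
the measure $2n\,2^{-n}A^{2n}t^{n-1}\,dz\,dt$. Let $\bar L_Y$ be the average of
$L_{Y_{z,t}}$ over $\mathcal A(Y)$, and let $U=U(Y)$ be the $2n$-th root of the
measure of $\mathcal A(Y)$. The section of $\mathcal A(Y)$ at height $t$ has
volume between $(2t)^n$ and $(2W)^n$. Integration gives
$$
      W\le U\le2\sqrt A\,W .
$$
For small $Z$ and $x\in Y$ the induction hypothesis gives
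$\nabla L_Z\le e^{3W}\nu(x)$. As $40n^2\sqrt A+3\le A$, this proves
\eqref{eq:slope}.

Write $L\succeq L'$ for $L-L'\in\K(Y)$. We show next that
\begin{equation}\label{eq:compare}
    e^{10nW}\Lambda_x\succeq L_Z\qquad(x\in Y,\ Z\text{ small}).
\end{equation}
The gradients are in the right order. Let $[Y]=[a,b]$ and
$\ell=\nu(x)\cdot(b-a)$. For $y\in Y$ the vector $y-x$ is orthogonal to a vector
lying between $e^{-W}\nu(x)$ and $e^W\nu(x)$. Therefore
$$
  \nu(x)\cdot(y-x)_+\le e^{2W}\nu(x)\cdot(x-y)_+\le e^{2W}|\Lambda_x(a)| .
$$
Each $b_i$ is a coordinate of some $y\in Y$, so
$\Lambda_x(b)\le ne^{2W}|\Lambda_x(a)|$ and
$\ell\le2ne^{2W}|\Lambda_x(a)|$. Symmetrically,
$\ell\le2ne^{2W}\Lambda_x(b)$. Now pick $y\in Z$. Both $L_Z-\Lambda_y$ and
$\Lambda_y-\Lambda_x$ have a zero in $[Y]$. Their gradients are bounded
coordinatewise in absolute value by $(e^{3W}-e^W)\nu(x)$ and $(e^W-1)\nu(x)$.
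Hence at both $a$ and $b$
\begin{align*}
   |L_Z-\Lambda_x|\le(e^{3W}-1)\ell&\le2n(e^{5W}-1)|\Lambda_x|\\
        &\le(e^{10nW}-1)|\Lambda_x| ,
\end{align*}
which proves \eqref{eq:compare}. Put $\gamma=e^{-10nW}$. Since
$L_{Z'}\succeq\Lambda_x$ for $x\in Z'$, we conclude that
$L_{Z'}\succeq\gamma L_Z$ for any two small sets $Z,Z'$.

Finally let $\emptyset\ne Y'\subsetneq Y$, $U'=U(Y')$ and $\xi=(U'/U)^{2n}$. The
set $\mathcal A(Y')$ is contained in $\mathcal A(Y)$ and has relative measure
$\xi$. On it $L_{Y_{z,t}}\succeq L_{Y'_{z,t}}$ by induction. On the rest of
$\mathcal A(Y)$ we have $L_{Y_{z,t}}\succeq\gamma\bar L_{Y'}$, because
$\bar L_{Y'}$ is an average of functions $L_Z$ with small $Z$. As
$\bar L_{Y'}\succeq0$,
$$
   \bar L_Y\succeq\big(\xi+(1-\xi)\gamma\big)\bar L_{Y'}
      \succeq\gamma^{1-\xi}\bar L_{Y'} .
$$
Here $(1-\xi)W\le2n(1-U'/U)W\le2n(U-U')$. So
$\gamma^{1-\xi}\ge e^{-20n^2(U-U')}$, which gives $L_Y\succeq L_{Y'}$.
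\end{proof}

The equality $\OPT(S)=R(S)$, known for such curves in the plane, does not extend
to higher dimensions.

\begin{claim}\label{claim:ridge}
For every $n\ge3$ there are both convex and concave $C^\infty$ s-surfaces with
$R(S)=2$ and $\OPT(S)>2$.
\end{claim}

\begin{proof}
Let $u=2\cdot\one-e_3$ and $u'=2\cdot\one-e_1$. Take the surface
$\min(u\cdot y,u'\cdot y)=1$, or the one with $\max$, and round off its ridge
within distance $\eps$, keeping it convex or concave. All normals are
proportional to convex combinations of $u$ and $u'$, so $R(S)=2$. Independently
of $\eps$, fix $t>0$ and two points $p$ and $p'=p+t(2,-3,2,0,\dots,0)$ of the
original ridge with positive coordinates. Let $Z\subset S^\circ$ consist of two
points within $O(\eps)$ of $p$, with normals $u$ and $u'$. Choose $Z'$ near $p'$
in the same way.

In any tracker all slopes of $L_Z$ and $L_{Z'}$ are at least $2$. For
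$Y=Z\cup Z'$ and $[Y]=[a,b]$ we get
\begin{align*}
   L_Y(b)&\ge L_Z(b)\ge8t-O(\eps),\\
   L_Y(a)&\le L_{Z'}(a)\le-8t+O(\eps).
\end{align*}
As $\|b-a\|_1=7t+O(\eps)$, it follows that $G(S)\ge16/7-O(\eps)$.
\end{proof}

Without convexity, $R(S)$ gives no upper bound at all. By a \emph{modulus} we
mean a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with
$\omega(0)=0$. We say that $S$ is $C^{1,\omega}$ if it lies in the zero set of a
$C^1$ function on $\R^n$ whose gradient is positive on $S$ and has modulus of
continuity $O(\omega)$.

\begin{theorem}\label{thm:dini}
The following hold in every dimension $n\ge2$ and for every modulus $\omega$.
\begin{itemize}
\item[\upshape(a)] For every $\eps>0$, $\OPT(S)$ is unbounded on the $C^\infty$
s-surfaces with $R(S)\le1+\eps$.
\item[\upshape(b)] If $\int_0^1\omega(t)\,dt/t=\infty$, then some $C^{1,\omega}$
s-surface has no feasible function, not even one of infinite cost.
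\item[\upshape(c)] If $\int_0^1\omega(t)\,dt/t<\infty$, then $\OPT(S)<\infty$ for
every $C^{1,\omega}$ s-surface.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal I_0=\{[1,2]\}$. Obtain $\mathcal I_{k+1}$ by cutting each interval
of $\mathcal I_k$ into five equal parts and keeping the first, third and fifth.
Fix a smooth $\psi:\R\to[0,1]$, supported in $(1/5,4/5)$ and equal to $1$ near
$[2/5,3/5]$. Given a sequence of small numbers $c_k\ge0$ tending to zero, put
$$
  \alpha(t)=3-t+\sum_{k\ge0}\sum_{I\in\mathcal I_k}
       c_k5^{-k}\psi\big(5^k(t-\min I)\big).
$$
The derivatives of the summands have disjoint supports. So $\alpha$ is $C^1$ and
$|\alpha'+1|\le C\max_kc_k$. The equation $x_2+\dots+x_n=\alpha(x_1)$ defines an
s-surface $S$ with $R(S)\le1+C\max_kc_k$.

Let $f$ be feasible for $S$, and let $\eta=1/(2n)$. The function
$$
  \tilde f(s,t)=f(s+\eta,t+\eta,\eta,\dots,\eta)-f(\eta\one)
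$$
is EL, and its cost is finite and at most $\cost(f)$. It is feasible for a
translate of the graph of $\alpha$, in which the part over $[1,2]$ still has
positive coordinates. Apply Theorem~\ref{thm:beta} to this plane curve. Let $\mu$
be uniform on the points over the left endpoints of the intervals in
$\mathcal I_{K+1}$. Let $\mathcal P_k$ be induced by $\mathcal I_k$, and let
$d_k=2\cdot5^{-k}$.

A cell $Y\in\mathcal P_k$ splits into triples $z_0,z_1,z_2$ lying over
$t,t+h,t+2h$, where $h=2\cdot5^{-k-1}$. Every generation other than the $k$-th
contributes equally to $\alpha$ at these three places. Thus
$$
   z_2-z_0=2h(1,-1),\quad z_0-2z_1+z_2=(0,-2c_k5^{-k}).
$$
Consider a line with normal $(p_1,p_2)$, where $|p_1|+|p_2|=1$. The sum of its
distances from the three points is at least $2h|p_1-p_2|$, and also at least
$|p_2|c_k5^{-k}$. Either $|p_2|\ge1/4$ or $|p_1-p_2|\ge1/2$, so this sum is at
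least $c_k5^{-k}/4$. Hence $\beta(Y)/d_k\ge\mu(Y)c_k/24$. Letting $K\to\infty$ we
obtain
$$
    \cost(f)\ge\cost(\tilde f)\ge\exp\Big(\frac1{48}\sum_{k\ge0}c_k\Big).
$$

For (a) let arbitrarily many of the $c_k$, but finitely many, equal a fixed small
constant, and let the others be zero. For (b) let $c_k$ be a small constant times
$\omega(5^{-k})$. By concavity $c_k\min(1,5^ku)=O(\omega(u))$ uniformly in $k$.
As the supports are disjoint, $\alpha'$ has modulus of continuity $O(\omega)$.
The series $\sum c_k$ diverges, while $\cost(\tilde f)$ is finite. So no feasible
$f$ exists.

For (c), constants may depend on $S$. Apply Whitney's extension construction
\cite[Chapter~VI]{stein} to the values and the gradient of the defining function
on $S$. It gives a $C^1$ function $\phi$ with the same values and gradient on
$S$. This function is smooth off $S$, and $|\phi_{ij}|=O(\omega(d)/d)$ at
distance $d\le1$ from $S$. After scaling, $\phi_i\ge1$ in a small neighborhood
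$V$ of $S$. Since $|\phi|=O(d)$ and $\omega(t)/t$ is non-increasing, there is a
$K$ such that $|\phi_{ij}|\le K\omega(|\phi|)/|\phi|$ at the points of $V$ where
$\phi\ne0$. Define the continuous function $\Theta$ by $\Theta(t)=0$ for $t\le0$
and
$$
    \Theta'(t)=\exp\Big(K\int_0^t\omega(u)\frac{du}u\Big)\qquad(t>0).
$$
Put $F=-\Theta(-\phi)$. At points of $V$ where $\phi<0$ we have
$$
   F_{ij}=\Theta'(-\phi)\Big(\phi_{ij}
        -K\phi_i\phi_j\frac{\omega(|\phi|)}{|\phi|}\Big)\le0 .
$$
Across $\{\phi=0\}$ the derivative $F_i$ drops from $\phi_i\ge1$ to $0$. So $F$
is Lipschitz and $F_{ij}\le0$ throughout $V$. Multiply $F$ by a smooth
non-negative cutoff which is supported in $V$ and equals $1$ near $S$. The second
derivatives of the product are bounded above. Subtracting a large multiple of
$(\one\cdot y)^2$ gives a DR function with jumps at least $1$ on $S$. Choose $a$
strictly above all points of $S$. Add an affine function so that the result $f$
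vanishes at $0$ and is non-decreasing on $[0,a]$. Then $f(\min(y,a))$ is a
feasible EL function of finite cost.
\end{proof}

Problem~4 of \cite{Cs} conjectures that $\OPT(S)>R(S)$ whenever $S$ is neither
convex nor concave. A single inflection, however, may cost nothing.

\begin{claim}\label{claim:inflection}
There is a smooth plane curve $S$, neither convex nor concave, with
$\OPT(S)=R(S)$.
\end{claim}

\begin{proof}
Let $s(t)=1+t(1-t)$ on $[0,1]$ and $s(t)=1$ for $t\ge1$. Let $S$ be the graph of
$\alpha(x)=\int_x^1s$ over $[0,1]$. It has an inflection at $x=1/2$, and
$R(S)=5/4$. Put
\begin{align*}
  f(x,y)={}&\alpha(0)+\min\{y-\alpha(x),0\}\\
     &+\int_0^{\min(x,1/2)}\big(5/4-s(t)\big)\,dt .
\end{align*}
Below the curve the gradient of $f$ is $(5/4,1)$ for $x\le1/2$, and $(s(x),1)$
for $x\ge1/2$. Above the curve it is $(5/4-s(x),0)$ and $(0,0)$, respectively.
Both partial derivatives are non-negative and non-increasing in both variables,
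and their jumps on $S$ are $s(x)\ge1$ and $1$. Thus $f$ is feasible and has cost
$5/4$.
\end{proof}

\section{Conclusion}\label{sec:end}

The optimal cost of every s-surface lies between $G(S)$ and a fixed power of
$G(S)$. For the problems of \cite{Cs} we have obtained the following answers.
Problems~1 and~2, on the existence of feasible functions and of finite cost, have
positive answers for $C^2$ surfaces and negative answers for $C^1$ surfaces. The
exact threshold is given by Theorem~\ref{thm:dini}. Part (a) of that theorem
solves Problem~3, and Claim~\ref{claim:inflection} refutes the conjecture in
Problem~4. Theorem~\ref{thm:convex} answers Problem~5 up to a power, but does not
give the exact value.

We made no attempt to optimize the exponent in Theorem~\ref{thm:main}.

\begin{problem}
Is $\OPT(S)\le C\cdot G(S)$ for a constant $C$ depending only on the dimension?
\end{problem}

For convex and concave surfaces there is room between Theorem~\ref{thm:convex}
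and Claim~\ref{claim:ridge}.

\begin{problem}
Is $\OPT(S)/R(S)$ bounded on the convex and concave s-surfaces of a fixed
dimension?
\end{problem}

Finally, Theorem~\ref{thm:finite} applies to arbitrary finite sets of points,
which suggests a return to the discrete setting.

\begin{problem}
Does a lattice version of $G$ determine, up to a power, the Shannon complexity of
multipartite access structures with a fixed number of parts?
\end{problem}

\end{document}
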